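# A short proof of the corrected representation theorem for likelihood gambles

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper re-examines Giang's theorem that a preference on likelihood gambles satisfying six Jensen-style axioms has a two-dimensional utility. The theorem is false as printed: a lexicographic preference satisfies all six axioms and has no such utility. We therefore prove a corrected theorem. It adds one continuity axiom, which is necessary as well as sufficient for a representation obeying Giang's utility formula. The proof consists of two elementary lemmas and the connectedness of an interval. It covers the "sticky" preferences that earlier axiomatizations exclude. It also shows that, under the six original axioms, the formula can fail only by reporting a tie.

## 1 Likelihood gambles

A likelihood gamble [2, 3] records what an action is worth under each of several statistical models, together with the support that the data gives to each model. The prospect $\gamma/g$ pairs a likelihood $\gamma$ with a reward $g$. A vector of numbers in $[0,1]$ is *normalized* if its largest entry is 1.

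**Definition 1** *The set $\mathcal G$ of gambles is the smallest set that contains the constants $x\in[0,1]$ and contains $\{\gamma_i/g_i\mid 1\le i\le n\}$ whenever $g_1,\dots,g_n\in\mathcal G$ and $(\gamma_i)$ is normalized.*

The order of the prospects is immaterial. Their number is finite, as in the axioms and the representation formula of [2].

**Definition 2** *Let $\mathcal B=\{\langle a,b\rangle\in[0,1]^2\mid\max(a,b)=1\}$. Write $\langle a,b\rangle\ge_*\langle a',b'\rangle$ if $a\ge a'$ and $b\le b'$. The canonical gamble at $p=\langle a,b\rangle\in\mathcal B$ is $C(p)=C(a,b)=\{a/1,b/0\}$.*

The map $\langle a,b\rangle\mapsto a-b$ identifies $\mathcal B$, in both order and topology, with the interval $[-1,1]$. Maxima and scalar multiples of points of $\mathcal B$ are taken coordinatewise.

**Definition 3** *A function $U:\mathcal G\to\mathcal B$ represents a relation $\succeq$ if $f\succeq g\iff U(f)\ge_*U(g)$. It is max-linear if*
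$$U(\{\gamma_i/g_i\mid 1\le i\le n\})=\max_i\gamma_iU(g_i).\tag{1}$$

The main theorem of [2], Theorem 8, asserts that axioms A1–A6 below guarantee a representation. The function proposed for it, in Theorem 7 of [2], is max-linear. This assertion cannot be proved as it stands: in Section 4 all six axioms hold and no representation exists, max-linear or otherwise. In Section 2 we obtain the full conclusion, including (1), under the weakest additional hypothesis that can give it.

## 2 Axiomatization

Let $\succeq$ be a relation on $\mathcal G$, with strict part $\succ$ and indifference $\sim$. Giang's axioms are as follows. All likelihood vectors in them are normalized.

(A1) Weak order. $\succeq$ is a complete preorder.

(A2) Archimedean axiom. If $f\succ g\succ h$, then $\{\alpha_1/f,\alpha_2/h\}\succ g\succ\{\beta_1/f,\beta_2/h\}$ for some positive $\alpha_i,\beta_i$.

(A3) Independence. $f\succeq g$ implies $\{\alpha_1/f,\alpha_2/h\}\succeq\{\alpha_1/g,\alpha_2/h\}$.

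(A4) Compound gamble. $\{\alpha_1/\{\beta_i/f_i\}_i,\ \alpha_2/\{\gamma_j/g_j\}_j\}\sim\{\alpha_1\beta_i/f_i\}_i\cup\{\alpha_2\gamma_j/g_j\}_j$.

(A5) Idempotence. $\{\alpha_i/f\mid 1\le i\le n\}\sim f$.

(A6) Numerical order. For constants, $x\succeq y\iff x\ge y$.

Positivity in A2 follows Jensen [5]. It is not spelled out in [2], and we check after Theorem 2 that the representation does not depend on this reading.

For a gamble $g$, put
$$P_g=\{p\in\mathcal B\mid C(p)\succeq g\},\qquad Q_g=\{p\in\mathcal B\mid g\succeq C(p)\}.$$
The missing axiom is the continuity condition of Herstein and Milnor [4], restricted to canonical gambles.

(A7) Continuity. $P_g$ and $Q_g$ are closed for every $g$.

The two lemmas assume only A1–A6. By A3 and A5, a reward $f$ in a two-prospect gamble can be replaced by $\{1/f\}$. Hence A4 can flatten either reward alone, as well as both. Two such gambles that flatten to the same gamble are indifferent. We call this step *regrouping*.

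**Lemma 1** *If $g_i\succeq C(p_i)$ for $1\le i\le n$, then $\{\gamma_i/g_i\}_i\succeq C(\max_i\gamma_ip_i)$. The same holds with $\preceq$, and therefore with $\sim$.*

*Proof.* The case $n=1$ is A5.

For $n=2$, by A3 it suffices to prove indifference when $g_i=C(p_i)$. Write $p_i=\langle a_i,b_i\rangle$ and $\max_i\gamma_ip_i=\langle a,b\rangle$. Choose normalized pairs $(\sigma_i),(\tau_i)$ with $a\sigma_i=\gamma_ia_i$ and $b\tau_i=\gamma_ib_i$. (If $a$ or $b$ is zero, the corresponding pair is arbitrary.) Regrouping, followed by A5 and A3, gives
$$\{\gamma_1/C(p_1),\gamma_2/C(p_2)\}\sim\{a/\{\sigma_1/1,\sigma_2/1\},\ b/\{\tau_1/0,\tau_2/0\}\}\sim C(a,b).$$

For $n>2$, number the prospects so that $\gamma_1=1$. The gamble is then a flattening of $\{1/\{\gamma_i/g_i\mid i<n\},\ \gamma_n/g_n\}$. Apply induction and the case $n=2$. ∎

**Lemma 2**

*(i) $p\ge_*q$ implies $C(p)\succeq C(q)$.*

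*(ii) $C(1,0)\sim1$ and $C(0,1)\sim0$.*

*(iii) Let $0\le s<t\le1$. If $C(1,s)\sim C(1,t)$, then $C(1,t)\sim1$. If $C(s,1)\sim C(t,1)$, then $C(t,1)\sim0$.*

*Proof.* The set $\mathcal B$ consists of two edges that meet at $\langle1,1\rangle$. Reversing the preference and replacing each constant $x$ by $1-x$ preserves the axioms and exchanges the edges. So in each part it suffices to treat the gambles $T(u)=C(1,u)$. For $s<t$, put $r=st^{-1}<1$.

(i) By A5, A3 and regrouping,
$$T(s)\sim\{1/\{1/1,t/1\},\,s/0\}\succeq\{1/\{1/1,t/0\},\,s/0\}\sim\{1/1,\,t/\{1/0,r/0\}\}\sim T(t).$$

(ii) We first show that
$$\text{if }T(u)\succeq C(p)\text{ for all }p\text{ with positive coordinates, then }T(u)\sim1.\tag{2}$$
We have $1\sim\{1/1,u/1\}\succeq T(u)$. Suppose $1\succ T(u)$, and let $g$ be the better of $T(u)$ and the constant $\frac12$. Applying A2 to $1\succ g\succ0$ gives a positive $p$ with $C(p)\succ g\succeq T(u)$, a contradiction. This proves (2). By (i), it applies to $u=0$.

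(iii) For every $u$,
$$T(ru)\sim\{1/\{1/1,r/1\},\,ru/0\}\sim\{1/1,\,r/T(u)\}.$$
By A3, $T(u)\sim T(v)$ therefore implies $T(ru)\sim T(rv)$. Starting from $T(t)\sim T(rt)$, we get $T(t)\sim T(r^nt)$ for all $n$. Since $r^nt\to0$, part (i) shows that (2) applies to $u=t$. ∎

Thus ties between canonical gambles occur only at the two ends of $\mathcal B$. We cut those ends off.

**Definition 4** *Let $\alpha^*=\sup\{a\mid C(a,1)\sim0\}$ and $\beta^*=\sup\{b\mid C(1,b)\sim1\}$, and put*
$$K=\{\langle a,b\rangle\in\mathcal B\mid a\ge\alpha^*,\ b\ge\beta^*\}.$$

Both suprema are over nonempty sets, by Lemma 2(ii). The set $K$ is the closed interval of $\mathcal B$ from $\langle\alpha^*,1\rangle$ to $\langle1,\beta^*\rangle$, and it contains $\langle1,1\rangle$. By Lemma 2(i) and (iii), $C$ is strictly increasing on each of its two edges. Hence
$$C(p)\succeq C(q)\iff p\ge_*q\qquad(p,q\in K).\tag{3}$$

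**Theorem 1** *If $\succeq$ satisfies A1–A7, then it is represented by a max-linear function.*

*Proof.* Fix a constant $x$. The closures $\overline{P_x}$ and $\overline{Q_x}$ cover $K$, by A1. Since $1\succeq x\succeq0$, the first contains $\langle1,\beta^*\rangle$ and the second contains $\langle\alpha^*,1\rangle$. As $K$ is connected, we can choose
$$U(x)\in K\cap\overline{P_x}\cap\overline{Q_x}.\tag{4}$$
Extend $U$ to $\mathcal G$ by (1). All its values lie in $K$, because the maximum in (1) belongs to $\mathcal B$ and is coordinatewise at least a term with $\gamma_i=1$.

By A7, (4) gives $x\sim C(U(x))$. Lemma 1 and induction on the construction of $g$ give $g\sim C(U(g))$ for every gamble. Now (3) shows that $U$ represents $\succeq$. ∎

This $U$ is the function proposed in [2]. Canonical gambles outside $K$ are indifferent to 0 or 1. So for $0<x<1$, $C(U(x))$ is the only canonical gamble indifferent to $x$. Also, A7 makes both suprema in Definition 4 maxima, so $U(0)=\langle\alpha^*,1\rangle$ and $U(1)=\langle1,\beta^*\rangle$.

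**Theorem 2** *A relation represented by a max-linear $U$ satisfies A1–A5 and A7. It satisfies A6 exactly when $U$ is strictly increasing on constants.*

*Proof.* A1 and the claim about A6 hold because $\ge_*$ is a linear order. A3 holds because (1) is monotone in each coordinate. A4 holds because multiplication distributes over maxima, and A5 because likelihoods are normalized. For A2, note that $U(\{1/f,\delta/h\})\to U(f)$ and $U(\{\delta/f,1/h\})\to U(h)$ as $\delta\downarrow0$. For A7, note that $U(C(a,b))=\max(aU(1),bU(0))$ is continuous in $\langle a,b\rangle$. ∎

Given A1–A6, then, a max-linear representation exists if and only if A7 holds. Any other hypothesis that secures such a representation must imply A7.

Stickiness is compatible with A7. For example, let $U$ increase strictly on constants from $U(0)=\langle\frac12,1\rangle$ to $U(1)=\langle1,\frac12\rangle$. Then $C(1,t)\sim1$ for all $t\le\frac12$.

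Theorem 1 also holds if A2 is weakened to allow zero likelihoods. The only use of A2 was in (2), whose hypothesis must then cover all $p\in\mathcal B$. In Lemma 2(ii) it already does. In Lemma 2(iii), closedness of $Q_{T(t)}$ turns $T(t)\sim T(r^nt)$ into $T(t)\succeq T(0)$, and $T(0)\succeq C(p)$ for all $p$.

## 3 Preference without continuity

The construction of $U$ from (4) and (1) did not use A7. It therefore tells us something about the original axioms as well.

**Theorem 3** *Assume A1–A6, and define $U:\mathcal G\to K$ by (4) and (1). For every $g\in\mathcal G$ and $p\in K$,*
$$p>_*U(g)\ \Rightarrow\ C(p)\succ g,\qquad U(g)>_*p\ \Rightarrow\ g\succ C(p).$$
*In particular, $U(f)>_*U(g)$ implies $f\succ g$.*

*Proof.* Let $g=\{\gamma_i/g_i\}_i$. By Lemma 1, the continuous map $(p_i)\mapsto\max_i\gamma_ip_i$ sends $\prod_iP_{g_i}$ into $P_g$. Induction from (4) thus gives $U(g)\in\overline{P_g}$ for every gamble $g$.

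If $p>_*U(g)$, choose $q\in K$ strictly between them, and then $q'\in P_g$ with $q>_*q'$. By (3) and Lemma 2(i),
$$C(p)\succ C(q)\succeq C(q')\succeq g.$$
The second implication is symmetric, with $Q_g$ in place of $P_g$. For the last claim, take $p$ strictly between $U(f)$ and $U(g)$. ∎

Every strict comparison made by $U$ is therefore correct. What A1–A6 leave open is whether gambles of equal utility are indifferent.

## 4 An example

Consider a decision maker who first minimizes the likelihood of receiving less than 1. She breaks ties by minimizing the largest of her most likely shortfalls.

Formally, order the set of *losses*
$$\Lambda=\{(0,0)\}\cup\big((0,1]\times[0,1]\big)$$
lexicographically. Put $\gamma\cdot(t,d)=(\gamma t,d)$ for $0<\gamma\le1$, and $0\cdot(t,d)=(0,0)$. Define
$$L(1)=(0,0),\qquad L(x)=(1,1-x)\quad(x<1),\qquad L(\{\gamma_i/g_i\}_i)=\operatorname*{lexmax}_i\ \gamma_i\cdot L(g_i).$$
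Let $f\succeq g$ mean $L(f)\le L(g)$.

**Theorem 4** *This relation satisfies A1–A6, and no function $U:\mathcal G\to\mathcal B$ represents it.*

*Proof.* A1 and A6 are immediate. Each map $v\mapsto\gamma\cdot v$ is nondecreasing, which gives A3. Such a map commutes with finite lexicographic maxima, and $\alpha\cdot(\beta\cdot v)=(\alpha\beta)\cdot v$, which gives A4. A5 follows from $\gamma\cdot v\le v=1\cdot v$.

For A2, suppose $L(f)<L(g)<L(h)$. Then $L(g)=(t,d)$ with $t>0$. For $0<\delta<t$ we have $\delta\cdot L(h)<L(g)$, so
$$L(\{1/f,\delta/h\})<L(g)<L(h)=L(\{\delta/f,1/h\}).$$

Now suppose $U$ is a representation. Its first coordinate minus its second is a real-valued representation $V$. For $0<t\le1$ and $x<1$, the gamble $g_{t,x}=\{1/1,t/x\}$ has loss $(t,1-x)$. Hence, for $0<s<t\le1$,
$$g_{s,\frac12}\succ g_{s,0}\succ g_{t,\frac12}\succ g_{t,0}.$$
The open intervals $\big(V(g_{t,0}),V(g_{t,\frac12})\big)$, for $0<t\le1$, are therefore nonempty and pairwise disjoint. There are uncountably many of them and each contains a rational number, which is impossible. ∎

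The example satisfies A2 under either reading. Admitting infinitely many prospects would not remove it: $\Lambda$ is a complete chain and scaling preserves suprema, so suprema can replace the maxima in $L$.

The first statement of [2] to fail in this example is its Theorem 3, which gives every constant a canonical equivalent. Canonical gambles here have loss $(0,0)$ or $(t,1)$, whereas $L(\frac12)=(1,\frac12)$. Correspondingly, $P_{\frac12}=\{\langle1,t\rangle\mid t<1\}$ is not closed.

The analogy with probability breaks for a simple reason. Mixing a little of the best prize into a fair lottery improves its odds, and Jensen's Archimedean axiom yields continuity through such small moves. But Lemmas 1 and 2(ii) give $\{\delta/1,\,1/C(1,1)\}\sim C(1,1)$ for every $\delta$. The mixture supplied by A2 need not move the gamble at all.

## 5 Related works

The scale $\mathcal B$ and formula (1) come from Giang and Shenoy [3], who reduce gambles to canonical form in the manner of Luce and Raiffa [6]. Weng gives short proofs along the same lines for qualitative possibility [7] and for semirings [8]. These representation theorems assume that every prize has a canonical equivalent and that distinct canonical gambles are never indifferent. Theorem 1 derives the first property and does without the second.

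Lemma 1 is a version of that standard reduction, and the argument for Lemma 2(i) is essentially Weng's [8, Lemma 2]. The statements in Lemma 2, the thresholds $\alpha^*,\beta^*$, and Theorem 2 apart from A7 appear in [2]. The connectedness argument is due to Herstein and Milnor [4], and the disjoint-interval argument to Debreu [1]. Lexicographic refinements of possibilistic criteria are studied in [7].

Giang [2] reaches the representation through a corollary, seven theorems and a lemma. Their proofs are deferred to a full version that we have not seen, so we can compare only with that sequence of statements. The saving here comes from placing the constants in $K$ at the outset. This interval has no ties and is closed under (1), so one induction proves the representation. We need neither the theorem on arbitrary partitions nor the bound on arbitrary gambles (Theorems 1 and 2 of [2]). Nor do we need a separate check that $U$ respects indifference at the sticky ends (Theorem 7 and Lemma 1 of [2]).

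## 6 Conclusion and further work

Axioms A1–A6 do not imply the representation claimed for them. They yield a max-linear utility whose strict comparisons are correct, and that utility represents the preference exactly when A7 holds. A natural next step is to describe all the ways of breaking its ties that A1–A6 permit.
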